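# Mediation with External Information Beyond the Total Effect

Claude

*Autonomous unpublished manuscript*

**Summary.** Boss et al. (2023) showed that an external estimate of the total effect lowers the variance of estimated natural direct and indirect effects, by a factor that levels off as the external study grows. We ask how much more a study that measured no mediators can contribute. We assume a normal linear outcome model, finitely many exposure–confounder strata, and bounded continuous mediators with an unspecified distribution. The external sample follows the same model and is $\lambda$ times as large as the internal sample of size $n$, where $\lambda\to\infty$ at most polynomially in $n$. For $p$ mediators with nonzero outcome coefficients and smooth positive densities on a cube, we find the local minimax variance with its exact constant. It has order $n^{-1}(\log\log\lambda/\log\lambda)^2$ if $p=1$, order $(n\log\log\lambda)^{-1}$ if $p=2$, and order $n^{-1}$ if $p\ge3$. A closed-form estimator attains it from only $\log\lambda/\log\log\lambda$ external outcome moments per stratum. For normal mediators, two moments exhaust the external information. For one mediator, a binary exposure and no confounders, the gain remains unbounded when the outcome errors are not normal.

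**Key words:** Data integration; Local asymptotic minimaxity; Mediation analysis; Missing covariates; Orthogonal polynomials.

## 1. Introduction

Mediators are often expensive to measure, so mediation is studied in small samples while the exposure–outcome relationship is studied in large ones. Boss et al. (2023) connected the two by constraining the total effect (TE) in an internal linear mediation model to equal an external estimate. This reduces the variance of the estimated natural direct effect (NDE) and natural indirect effect (NIE) by amounts governed by a partial $R^2$. As the external study grows, their estimator approaches an oracle that knows the TE, and it improves no further.

The TE is, however, only one of the numbers that an external study could report. Is the oracle also the limit of what the study contains? If not, what is that limit, and which summary statistics reach it? One might expect at most a constant-factor gain, since no external participant has a measured mediator. We show that this expectation can fail, and that the answer depends on the number of mediators.

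The closest work comes from two literatures. Efficiency bounds for regression with missing covariates are known when the complete cases form a fixed fraction of the sample (Robins, Rotnitzky and Zhao, 1994; Robins, Hsieh and Newey, 1995; Breslow, McNeney and Wellner, 2003). Efficient use of a fixed list of external summaries is also well understood (Imbens and Lancaster, 1994; Chatterjee et al., 2016; Hu et al., 2022), and Huang, Qin and Huang (2026) compare several such lists. Chen (2026) considers a tiny sample paired with a massive auxiliary one, and Risebrow and Berrett (2026) give minimax results for missing covariates when the extra sample lacks outcomes. We know of no result that gives the optimal variance when the extra sample lacks the mediators, their distribution is unspecified, and the ratio of sample sizes diverges.

This paper makes four contributions. First, for bounded mediators we place the optimal variance between $V_{(1+\epsilon)k^*}/n$ and $V_{k^*}/n$, where $k^*=\log\lambda/\log\log\lambda$ and $V_k$ is an explicit variance for $k$ known outcome moments. Second, we recover the oracle of Boss et al. as $V_1$ and identify the limit of $V_k$. Third, for smooth positive densities on a cube we evaluate $V_k$ sharply and obtain the three regimes in the Summary. This is the main result. Fourth, in the simplest design we show that dropping normality of the errors costs at most a factor of two as $k\to\infty$.

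Several ingredients are borrowed. For fixed $k$, our estimator is a one-step moment estimator of the Imbens–Lancaster type. The use of moment matching and Hermite expansions for normal mixtures, and the $\log/\log\log$ scale, come from work such as Cai and Low (2011) and Wu and Yang (2020). Fisher information restricted to polynomials goes back to Kagan (1976), and Im and Schmidt (2008) use higher moments to gain efficiency in regression.

Section 2 defines the model and the estimators. Section 3 states the results, Section 4 works out an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Model Specifications

Let $A$ be the exposure, $C$ the confounders together with an intercept, $M\in\mathbb R^p$ the mediators, and $Y$ the outcome. The vector $X=(A,C^\top)^\top$ takes finitely many values, called strata, and we condition on its observed values. Write $Z=(X^\top,M^\top)^\top$ and $\gamma=(\beta_a,\beta_c^\top,\beta_m^\top)^\top$. The model is

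$$
M\mid X=x\sim G_x,\qquad Y=\eta+e,\qquad \eta=Z^\top\gamma,\qquad e\mid Z\sim N(0,\sigma^2). \tag{1}
$$

This is the outcome model of Boss et al., with the mediator distributions $G_x$ left unspecified. Put $\vartheta=(\gamma^\top,\sigma^2)^\top$, and let $E_x$ denote expectation in stratum $x$.

The internal study observes $(X,M,Y)$ on $n$ independent participants. Of these, $n_x$ are in stratum $x$, with $n_x/n\to\pi_x>0$ and $\sum_x\pi_xxx^\top$ nonsingular. An independent external study observes only $(X,Y)$ on $n_E=\lambda n$ participants who follow (1), with stratum proportions bounded away from zero. We use two conditions.

**(C1)** $\lambda\to\infty$, and $n_E\le n^K$ for some fixed $K$.

**(C2)** $\beta_m\ne0$, and each $G_x$ has bounded support and dominates a positive multiple of Lebesgue measure on some ball.

### 2.2 Identification of Causal Effects

We adopt the no-confounding assumptions of Boss et al. (2023, Section 2.2). For strata $x=(a,c)$ and $x^*=(a^*,c)$, the effects per unit of exposure are

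$$
\mathrm{NDE}=\beta_a,\qquad \mathrm{TE}=\frac{E_xY-E_{x^*}Y}{a-a^*},\qquad \mathrm{NIE}=\mathrm{TE}-\mathrm{NDE}.
$$

We require the whole law of $Y$ given $X$ to be transportable, which is stronger than their condition on its mean. This holds by design when the mediators are assayed in a random subsample of a cohort.

### 2.3 Estimation with External Outcome Moments

For a polynomial $P$ and real $s$, define $H_sP=\sum_i(s/2)^iP^{(2i)}/i!$. Then $H_sH_t=H_{s+t}$. Writing $He_i$ for the Hermite polynomials, we have $(H_{-\sigma^2}P)(\eta+e)=\sum_iP^{(i)}(\eta)\sigma^iHe_i(e/\sigma)/i!$. Hence

$$
E\{(H_{-\sigma^2}P)(Y)\mid Z\}=P(\eta),\qquad
E\{(H_{-\sigma^2}P)(Y)^2\mid Z\}=\sum_i\frac{\sigma^{2i}P^{(i)}(\eta)^2}{i!}. \tag{2}
$$

Let $q_{x0}=1,q_{x1},\dots$ be the orthonormal polynomials for the law of $\eta$ in stratum $x$. Define

$$
d_{xj}=\begin{pmatrix}E_x\{Zq_{xj}'(\eta)\}\\ E_x\{q_{xj}''(\eta)\}/2\end{pmatrix},\qquad
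I_0=\begin{pmatrix}\sigma^{-2}\sum_x\pi_xE_x(ZZ^\top)&0\\0&(2\sigma^4)^{-1}\end{pmatrix},
$$

$$
I_k=I_0+\sum_x\pi_x\sum_{j=1}^kd_{xj}d_{xj}^\top,\qquad V_k=(I_k^{-1})_{11}.
$$

These quantities exist whenever $M$ has all moments, $I_0$ is nonsingular, and $\eta$ has infinite support in each stratum.

Let $\hat\vartheta$ be the internal least squares estimate, and put $\hat\eta_i=Z_i^\top\hat\gamma$. Compute $\hat q_{xj}$, $\hat d_{xj}$, $\hat I_k$ and $\hat V_k$ from $\hat\sigma^2$ and the empirical distribution of $(Z_i,\hat\eta_i)$. Let $r_{xj}$ be the external average of $(H_{-\hat\sigma^2}\hat q_{xj})(Y)$ in stratum $x$. It depends on the external data only through the first $j$ sample moments of $Y$ in that stratum. The *moment constraint estimator* is

$$
\hat\vartheta_k=\hat\vartheta+\hat I_k^{-1}\sum_x\frac{n_x}{n}\sum_{j=1}^k\hat d_{xj}r_{xj}. \tag{3}
$$

Its first coordinate is $\widehat{\mathrm{NDE}}_k$. Subtracting this from the TE estimated by the external stratum means gives $\widehat{\mathrm{NIE}}_k$. The support of $M$ need not be known.

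### 2.4 A Cumulant Estimator for Non-Normal Errors

Suppose that $A\in\{0,1\}$, $C=1$ and $p=1$, and that $e$ is independent of $Z$ but not necessarily normal. Let $\Delta_j$ and $D_j$ be the exposed-minus-unexposed differences in the $j$th cumulants of $Y$ and $M$. Cumulants add under convolution, so

$$
\Delta_1=\beta_a+\beta_mD_1,\qquad \Delta_j=\beta_m^jD_j\quad(j\ge2).
$$

Here $\Delta_1$ is the TE, and the other $\Delta_j$ are its higher-order analogues. From external estimates $\hat\Delta_j$ and internal estimates $\hat\beta_m$ and $\hat D_j$, define

$$
\widetilde{\mathrm{NDE}}_k=\sum_{j=1}^k\hat w_j(\hat\Delta_j-\hat\beta_m^j\hat D_j),\qquad
\widetilde{\mathrm{NIE}}_k=\hat\Delta_1-\widetilde{\mathrm{NDE}}_k. \tag{4}
$$

The weights minimize $w^\top\hat\Gamma w$ subject to $w_1=1$. The matrix $\hat\Gamma$ is the plug-in estimate of $\Gamma$, the $\sqrt n$-scale asymptotic covariance of $(\hat\beta_m^j\hat D_j)_{j\le k}$.

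## 3. Asymptotic Efficiency Results

Fix a parameter $(\vartheta,G)$ at which $V_k$ is evaluated. Let $\mathcal U_n$ be the set of $(\vartheta',G')$ such that $|\vartheta'-\vartheta|\le n^{-1/4}$ and $|dG_x'/dG_x-1|\le n^{-1/4}$ for all $x$. Throughout, $\zeta\sim N(0,1)$.

An estimator $T_n$ of the NDE *attains* $v_n$ if $(T_n-\mathrm{NDE})/\sqrt{v_n}\to_d\zeta$ along every sequence of parameters in $\mathcal U_n$. We call $v_n$ a *lower bound* if, for every $b>0$ and every estimator based on all individual records from both studies,

$$
\liminf_n\ \sup_{\mathcal U_n}E\min\{b,(T_n-\mathrm{NDE})^2/v_n\}\ge E\min(b,\zeta^2). \tag{5}
$$

A lower bound that is attained is the *local minimax variance*. The same terms apply to the NIE.

### 3.1 The Number of Moments in an External Study

Recall that $k^*=\log\lambda/\log\log\lambda$.

**Theorem 1.** Assume (C1) and (C2), and let $1\le k=k_n\le k^*$. Then $\widehat{\mathrm{NDE}}_k$ and $\widehat{\mathrm{NIE}}_k$ attain $V_k/n$, and $\hat V_k/V_k\to_p1$. For fixed $k$ and a fixed parameter, the same limits hold with (C2) replaced by the existence conditions of Section 2.3.

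**Theorem 2.** Assume (C1) and (C2), fix $\epsilon>0$, and let $k=\lceil(1+\epsilon)k^*\rceil$. Then $V_k/n$ is a lower bound for both effects.

*Proofs.* See Appendices A.1 and A.2.

The external study therefore delivers $k^*$ moments with negligible error, and all of its records together are worth no more than $(1+\epsilon)k^*$ moments. What remains is to evaluate $V_k$.

### 3.2 Comparison with a Known Total Effect

For a direction $u=(c^\top,s)^\top$ in the space of $\vartheta$, put $v_x(t)=E_x(c^\top Z\mid\eta=t)$.

**Theorem 3.** The sequence $V_k$ is nonincreasing, with limit $V_\infty$.

(a) Assume (C2), and suppose that $\eta$ has density $w_x$ in stratum $x$. Then

$$
\frac1{V_\infty}=\min_{u_1=1}\left[u^\top I_0u+\sum_x\pi_x\int\frac{\{(w_xv_x)'-sw_x''/2\}^2}{w_x}\right]. \tag{6}
$$

Derivatives are distributional. The integral is infinite unless the expression in braces equals $hw_x$ for some $h\in L^2(w_x)$.

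(b) Suppose instead that $M=\alpha X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a density, mean zero, covariance $\Sigma$ and all moments. Suppose also that $\beta_m\neq0$. Let $\alpha_a$ be the first column of $\alpha$, and let $\sigma_a^2$ be the residual variance from regressing $A$ on $C$. Put $\xi=\beta_m^\top\varepsilon$, $\tau^2=\mathrm{Var}(\xi)$ and $R^2=\tau^2/(\tau^2+\sigma^2)$. Then

$$
V_k=\frac1{\sigma_a^2(\sigma^{-2}+J_k)}+\alpha_a^\top\Omega_k\alpha_a,\qquad J_k=\sum_{j=1}^k\{Eq_j'(\xi)\}^2, \tag{7}
$$

where the $q_j$ are orthonormal for $\xi$ and $\Omega_k$ is the $\beta_m$ block of $I_k^{-1}$. In particular,

$$
V_1=\sigma^2R^2/\sigma_a^2+\sigma^2\alpha_a^\top\Sigma^{-1}\alpha_a .
$$

If $\xi$ is not normal, then $V_\infty<V_1$.

(c) If $\varepsilon$ in (b) is normal, then

$$
V_\infty=V_2=V_1-2(1-R^2)^2\,\mathrm{NIE}^2 .
$$

Moreover, $V_2/n$ satisfies (5) for every choice of $n_E$, with the supremum taken over normal models whose parameters are within $n^{-1/4}$ of the truth.

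*Proof.* See Appendix A.3.

The expression for $V_1$ is the hard constraint variance in Theorem 2 of Boss et al. In their normal model with $\beta_m\ne0$, a known TE therefore exhausts the external study exactly when the NIE is zero. Otherwise the outcome variance supplies the remainder.

### 3.3 One, Two, and Three or More Mediators

**(C3)** Each $G_x$ has a density $g_x$ that is supported on $[0,1]^p$ and is positive and twice continuously differentiable there. Every coordinate of $\beta_m$ is nonzero.

Condition (C3) implies (C2). Let $m^-$ and $m^+$ be the corners of the cube at which $\beta_m^\top m$ is smallest and largest. Let $z_x^\pm$ be the value of $Z$ at $(x,m^\pm)$, and define

$$
W=\min_{c_1=1}\sum_x\pi_x\sum_\pm g_x(m^\pm)(c^\top z_x^\pm)^2 .
$$

This is positive because $A$ is not a linear function of $C$. Without confounders, $W=\sum_\pm g(m^\pm)\mathrm{Var}(A\mid M=m^\pm)$, where $g=\sum_x\pi_xg_x$.

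**Theorem 4.** Under (C3), as $k\to\infty$,

$$
V_k\sim\frac{\beta_m^2}{Wk^2}\ \ (p=1),\qquad
V_k\sim\frac{|\beta_{m1}\beta_{m2}|}{2W\log k}\ \ (p=2),\qquad
V_k\to V_\infty>0\ \ (p\ge3).
$$

If (C1) also holds, the local minimax variance for both the NDE and the NIE is

$$
v_n=\begin{cases}
\dfrac{\beta_m^2}{nW}\left(\dfrac{\log\log\lambda}{\log\lambda}\right)^2,&p=1,\\[3mm]
\dfrac{|\beta_{m1}\beta_{m2}|}{2nW\log\log\lambda},&p=2,\\[3mm]
V_\infty/n,&p\ge3,
\end{cases}
$$

with $V_\infty$ given by (6). Estimator (3) with $k=\lfloor k^*\rfloor$ attains it.

*Proof.* See Appendix A.4.

The following picture is informal. At fixed $C$, an endpoint of the range of $\eta$ moves with the exposure through the direct effect alone. External outcomes carry blurred information about that endpoint, as in the deconvolution problem of Goldenshluger and Tsybakov (2004). At distance $t$ from the endpoint, the density of $\eta$ behaves like $t^{p-1}$, and polynomials of degree $k$ resolve distances down to $k^{-2}$. The information about a shift is thus of order $\int_{k^{-2}}^1t^{p-3}dt$, which is of order $k^2$, $\log k$ or $1$.

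### 3.4 Robustness to the Error Distribution

**Theorem 5.** In the setting of Section 2.4, assume (C3) and $\lambda\to\infty$. The two populations share $\beta_a$, $\beta_m$, $G_0$ and $G_1$. Each may have its own intercept and its own unknown error distribution, with all moments finite. For fixed $k$, both estimators in (4) are asymptotically normal about the true effects with variance $\widetilde V_k/n$, and

$$
\limsup_{k\to\infty}k^2\widetilde V_k\le2\beta_m^2/W .
$$

*Proof.* See Appendix A.5.

## 4. Numerical Example

Let $M$ be uniform on $[0,1]$ and independent of $X$, and let $\beta_m=1$. The $q_j$ are normalized Legendre polynomials. We have $Eq_j'=2\sqrt{2j+1}$ for odd $j$ and $Eq_j'=0$ for even $j$. For odd $k$, formula (7) gives the variance for the NDE relative to least squares:

$$
\frac{V_k}{V_0}=\frac{R^2}{R^2+(1-R^2)(k+1)(k+2)/6}.
$$

| $R^2$ | $k=1$ (known TE) | $k=3$ | $k=5$ | $k=7$ |
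|---|---|---|---|---|
| 0.2 | 0.200 | 0.070 | 0.034 | 0.020 |
| 0.5 | 0.500 | 0.231 | 0.125 | 0.077 |
| 0.8 | 0.800 | 0.545 | 0.364 | 0.250 |

These are limits as $\lambda\to\infty$. By (2), the third constraint has variance $1+168\sigma^2+4200\sigma^4+16800\sigma^6$ per external observation, compared with $1$ per internal observation. This is about 6.5, 54 and 1146 for $R^2=0.8$, $0.5$ and $0.2$. The $k=3$ column is therefore a good guide only when $\lambda$ is well above these values.

## 5. Discussion

A study without mediators can say more about mediation than its TE does. In the setting of Theorem 4, the additional gain is unbounded with one or two mediators and bounded with three or more. In all three cases, a short table of outcome moments is asymptotically as useful as the individual records.

The gains grow slowly. Higher moments are most useful when the mediators explain much of the outcome and the parent cohort is very large. In the application of Boss et al., where $R^2$ is near 0.1 and $\lambda$ is near 11, Section 4 suggests that third moments would add little.

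Our results require finitely many strata, additive independent errors, no exposure–mediator interaction, and mediator distributions common to both studies. We have not treated continuous exposures or confounders. We also do not know whether the factor of two in Theorem 5 is necessary.

## Appendix

Write $\|P\|_x^2=E_xP(\eta)^2$. For $u=(c^\top,s)^\top$, define

$$
L_{x,u}(P)=E_x\{c^\top Z\,P'(\eta)+sP''(\eta)/2\}.
$$

Let $\|L_{x,u}\|_k$ be the norm of this functional on polynomials of degree at most $k$, with respect to $\|\cdot\|_x$. Since $L_{x,u}(q_{xj})=d_{xj}^\top u$,

$$
\frac1{V_k}=\min_{u_1=1}u^\top I_ku,\qquad u^\top I_ku=u^\top I_0u+\sum_x\pi_x\|L_{x,u}\|_k^2. \tag{8}
$$

In A.1 and A.2 we have $k=O(k^*)$. The symbol $B$ denotes a quantity $K_0^k$, where the constant $K_0$ is uniform over $\mathcal U_n$ and may change from line to line. By (C1), $B=\lambda^{o(1)}=n^{o(1)}$. In these two sections we also replace $\pi_x$ by $n_x/n$. By (8), this multiplies $V_k$ by $1+o(1)$, uniformly in $k$.

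**Lemma.** Assume (C1) and (C2). For $P$ of degree at most $k$, let $|P|$ be the sum of the absolute values of its coefficients.

(a) We have $|P|\le B\|P\|_x$, and $|P^{(i)}(t)|\le i!B|P|$ on any fixed bounded interval. Consequently $|d_{xj}|\le B$ and $V_k\ge1/B$.

(b) Suppose that $\sigma^2$ and the stratum means of $ZZ^\top$ and of $Z\eta^j$, $0\le j\le2k$, change by $O(B\delta)$, where $\delta\le n^{-1/4}$. Then the coefficients of the $q_{xj}$, the vectors $d_{xj}$, and $I_k^{-1}$ change by $O(B\delta)$.

*Proof.* (a) The law of $\eta$ dominates a multiple of Lebesgue measure on a fixed interval. Expand $P$ in the orthonormal Legendre polynomials of that interval, whose coefficient norms are at most $B$. The derivative bound follows from $\sum_i|P^{(i)}(t)|/i!\le(1+|t|)^k|P|$.

(b) The listed means include the moments of $\eta$, because $Z$ contains an intercept. By (a), the new Gram matrix of the old basis is the identity plus $O(B\delta)=o(1)$. The same holds for its Cholesky factor, which gives the claim for the $q_{xj}$. The other claims follow from the definitions and $I_k\succeq I_0$. ∎

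### A.1 Proof of Theorem 1

Take any sequence in $\mathcal U_n$, and evaluate all quantities along it. By the Lemma, this changes $V_k$ by a factor $1+o(1)$.

Let $\hat E_x$ be the internal average in stratum $x$. Because $Z$ is bounded and $\hat\vartheta-\vartheta=O_p(n^{-1/2})$, the empirical means in part (b) of the Lemma have error $O_p(Bn^{-1/2})$. The same is therefore true of $\hat q_{xj}$, $\hat d_{xj}$ and $\hat I_k^{-1}$. In particular, $\hat V_k/V_k\to_p1$.

Fix $x$ and $j$, and drop these subscripts from $q$, $d$ and $r$. All bounds below are uniform in $j$, since factors of $k$ are absorbed by $B$. Conditionally on the internal data, apply (2) to $P=H_{\sigma^2-\hat\sigma^2}\hat q$. The mean of $r$ is $E_xP(\eta)$, and by the Lemma its variance is $O_p(Bk!/n_E)$. Put $\rho_n=B/n+B(k!/n_E)^{1/2}$. Then

$$
r=E_x\hat q(\eta)-\tfrac12(\hat\sigma^2-\sigma^2)E_xq''(\eta)+O_p(\rho_n).
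$$

Empirical orthogonality to constants and a Taylor expansion give

$$
0=\hat E_x\hat q(\hat\eta)=\hat E_x\hat q(\eta)+(\hat\gamma-\gamma)^\top E_x\{Zq'(\eta)\}+O_p(B/n).
$$

Working coefficient by coefficient, we also have $(\hat E_x-E_x)(\hat q-q)(\eta)=O_p(B/n)$. Subtracting the two displays and using $E_xq(\eta)=0$ yields

$$
r=-\hat E_xq(\eta)-d^\top(\hat\vartheta-\vartheta)+O_p(\rho_n).
$$

Let $\ell_i=(Z_i^\top e_i/\sigma^2,\ (e_i^2-\sigma^2)/(2\sigma^4))^\top$. Least squares satisfies $I_0(\hat\vartheta-\vartheta)=n^{-1}\sum_i\ell_i+O_p(1/n)$. Substitution in (3) gives

$$
\hat\vartheta_k-\vartheta=I_k^{-1}\frac1n\sum_i\tilde\ell_i+O_p(\rho_n),\qquad
\tilde\ell_i=\ell_i-\sum_{j=1}^kd_{X_ij}\,q_{X_ij}(\eta_i). \tag{9}
$$

The $\tilde\ell_i$ are independent and centered, their average covariance is $I_k$, and $|\tilde\ell_i|\le B(1+e_i^2)$. Since $V_k\ge1/B$, Lyapunov's theorem applies to the standardized first coordinate of the leading term.

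The standardized remainder is $O_p\{Bn^{-1/2}+B(k!/\lambda)^{1/2}\}$. It vanishes because, for every $K_0\ge1$,

$$
K_0^kk!\le(K_0k^*)^{k^*}=\lambda\exp\{-k^*(\log\log\log\lambda-\log K_0)\}=o(\lambda).
$$

The external TE estimate has variance $O(1/n_E)=o(V_k/n)$, so the result also holds for the NIE.

For fixed $k$ and a fixed parameter, the Taylor remainders are bounded by averages of fixed polynomials in $|Z|$. The argument then holds with $B=O(1)$ and finite moments in place of bounded support. ∎

### A.2 Proof of Theorem 2

*Step 1: a path that preserves $k$ outcome moments.* Let $u=(c^\top,s)^\top$ be the first column of $I_k^{-1}$ divided by $\sqrt{V_k}$. Then $u^\top I_ku=1$, $u_1=\sqrt{V_k}$ and $|u|=O(1)$. Fix $t\in\mathbb R$, and put $\delta=t/\sqrt n$. Define

$$
\vartheta_\delta=\vartheta+\delta u,\qquad dG_{x,\delta}=\{1+h_x(\eta)\}dG_x,\qquad h_x=\sum_{j=0}^ka_{xj}q_{xj},
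$$

where $\eta$ keeps its value at $\delta=0$. Choose the $a_{xj}$ to solve

$$
E_x\big[\{1+h_x(\eta)\}(H_{\delta s}q_{xi})(\eta+\delta c^\top Z)\big]=E_xq_{xi}(\eta),\qquad i=0,\dots,k. \tag{10}
$$

By the Lemma,

$$
(H_{\delta s}q_{xi})(\eta+\delta c^\top Z)=q_{xi}(\eta)+\delta\{c^\top Zq_{xi}'(\eta)+sq_{xi}''(\eta)/2\}+O(B\delta^2).
$$

So (10) is a linear system whose matrix is the identity plus $O(B|\delta|)$. Its solution has $a_{x0}=0$ and $a_{xj}=-\delta d_{xj}^\top u+O(B\delta^2)$. Thus $|h_x(\eta)|\le B|\delta|$, each $G_{x,\delta}$ is a probability distribution, and the new parameter lies in $\mathcal U_n$ for large $n$.

By (2), the left side of (10) is the new mean of $(H_{-\sigma^2}q_{xi})(Y)$. These polynomials span all polynomials of degree at most $k$. The first $k$ outcome moments are therefore unchanged in every stratum. In particular, the TE is fixed, while the NDE and NIE move by $\pm t(V_k/n)^{1/2}$.

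*Step 2: the external sample cannot detect the path.* In a given stratum, rescale and translate $Y$ so that $\sigma=1$ and $E_x\eta=0$. Let $f_\delta$ be its density, and let $\phi$ be the standard normal density. Choose a constant $\bar\eta\ge1$ that bounds $|\eta|+|\delta c^\top Z|$.

Jensen's inequality gives $f_0\ge e^{-\bar\eta^2/2}\phi$. Also $f_\delta/\phi\in L^2(\phi)$, because $1+\delta s<2$. Parseval's identity and Step 1 then give

$$
\chi^2(f_\delta,f_0)\le e^{\bar\eta^2/2}\sum_{j>k}\frac{\{\mu_j(\delta)-\mu_j(0)\}^2}{j!},
$$

where

$$
\mu_j(\delta)=\int He_jf_\delta=E_x[\{1+h_x(\eta)\}(H_{\delta s}y^j)(\eta+\delta c^\top Z)].
$$

We have $(H_ry^j)(z)=E(z+\sqrt r\zeta)^j$, with an imaginary root if $r<0$. For $|z|\le\bar\eta$ and $|r|\le|\delta s|$, its modulus is at most $\nu_j=E(\bar\eta+|\delta s|^{1/2}|\zeta|)^j$. Its derivatives in $z$ and $r$ are at most $j^2\nu_j$ in modulus. Hence

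$$
|\mu_j(\delta)-\mu_j(0)|\le B|\delta|j^2\nu_j,\qquad \nu_j^2\le4^j\{\bar\eta^{2j}+(2|\delta s|)^jj!\}.
$$

Since $k|\delta|\to0$, summing over $j>k$ gives $\chi^2(f_\delta,f_0)\le B\delta^2/k!$.

The chi-square divergence for the whole external sample is therefore at most $\exp(Bt^2\lambda/k!)-1$. This tends to zero, because $\log k!=\{1+\epsilon+o(1)\}\log\lambda$ and $B=\lambda^{o(1)}$. So the external likelihood ratio tends to one in probability.

*Step 3: local asymptotic normality.* The function $h_x$ is centered and equals $-\delta\sum_j(d_{xj}^\top u)q_{xj}$ plus a centered remainder of size $O(B\delta^2)$. Expand $\sum_i\log\{1+h_{X_i}(\eta_i)\}$ to second order. The cubic terms, the summed remainders and the fluctuation of the quadratic term are all $O_p(Bn^{-1/2})$. After adding the normal regression log likelihood ratio, the total under $t=0$ is

$$
tn^{-1/2}\sum_iu^\top\tilde\ell_i-t^2/2+o_p(1).
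$$

As in A.1, $n^{-1/2}\sum_iu^\top\tilde\ell_i\to_d\zeta$.

For experiments with this expansion, the Hájek–Le Cam theorem states that any estimators $\hat t_n$ and any bowl-shaped loss $l$ satisfy

$$
\sup_{F\text{ finite}}\liminf_n\max_{t\in F}E_t\,l(\hat t_n-t)\ge El(\zeta)
$$

(van der Vaart and Wellner, 1996, Theorem 3.11.5). Take $l(y)=\min(b,y^2)$ and $\hat t_n=(n/V_k)^{1/2}(T_n-\beta_a)$ to obtain (5). The NIE follows because the TE is constant on the path. ∎

### A.3 Proof of Theorem 3

(a) The functions $u^\top I_ku$ are continuous, coercive and nondecreasing in $k$. Their minima over $u_1=1$ therefore converge to the minimum of their limit.

By the Riesz theorem, $\lim_k\|L_{x,u}\|_k$ is finite exactly when $L_{x,u}(P)=\int Phw_x$ for some $h\in L^2(w_x)$ and all polynomials $P$. The limit is then the norm of $h$, because polynomials are dense in $L^2(w_x)$. They are also dense in $C^2$ on compact intervals. The representation is thus equivalent to $hw_x=-(w_xv_x)'+sw_x''/2$, and (6) follows from (8).

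(b) Split $c=(c_X,c_M)$, and let $\tilde A$ be the residual of $A$ on $C$. Then $c^\top Z=b_1\tilde A+b_2^\top C+c_M^\top\varepsilon$ for new coordinates $(b_1,b_2)$, with $c_1=b_1-\alpha_a^\top c_M$. Since $\tilde A$ is orthogonal to $C$, which includes the constant,

$$
u^\top I_ku=b_1^2\sigma_a^2(\sigma^{-2}+J_k)+\text{a quadratic form in }(b_2,c_M,s).
$$

This proves (7). As $q_1(\xi)=\xi/\tau$, we have $J_1=\tau^{-2}$ and $\Omega_k\preceq\Omega_1=\sigma^2\Sigma^{-1}$.

If $J_k=J_1$ for all $k$, then $EP'(\xi)=E\{\xi P(\xi)\}/\tau^2$ for every polynomial $P$. This forces normal moments, and hence normality. Otherwise $V_\infty<V_1$.

(c) Now the $q_j$ are normalized Hermite polynomials, and $E(\varepsilon\mid\xi)=\Sigma\beta_m\xi/\tau^2$. It follows that $d_{xj}=0$ for $j\ge3$ and that $d_{x2}^\top u=(2c_M^\top\Sigma\beta_m+s)/(\sqrt2\tau^2)$. Minimizing over $s$ gives

$$
\Omega_2^{-1}=\frac{\Sigma}{\sigma^2}+\frac{2\Sigma\beta_m\beta_m^\top\Sigma}{\sigma^4+\tau^4},\qquad\text{so}\qquad
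\Omega_2=\sigma^2\Sigma^{-1}-2(1-R^2)^2\beta_m\beta_m^\top .
$$

Since $\mathrm{NIE}=\alpha_a^\top\beta_m$, the formula for $V_2$ follows.

For the lower bound, take $u$ as in A.2 with $k=2$. Consider normal models with parameters

$$
\vartheta+\delta u,\qquad \alpha+\Sigma\beta_ma_\delta^\top,\qquad \Sigma+b_\delta\Sigma\beta_m\beta_m^\top\Sigma .
$$

Holding the mean and variance of $Y$ given $X$ fixed gives linear equations for $(a_\delta,b_\delta)$. They have a smooth solution near $\delta=0$ because $\tau>0$. The external law is constant along this path.

The score of the mediator model is a centered quadratic in $\eta$. Differentiating the moment constraints identifies it as $-\sum_{j\le2}(d_{xj}^\top u)q_{xj}(\eta)$. The path is thus a regular parametric model with information $u^\top I_2u=1$, and the Hájek–Le Cam theorem applies as before. ∎

### A.4 Proof of Theorem 4

*One mediator.* We first calculate the norm of a boundary functional. Let $g$ be continuous and positive on $[0,1]$, and put

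$$
\Lambda_k(S)=y_1S(1)+z_1S'(1)/k^2+y_0S(0)-z_0S'(0)/k^2 .
$$

We claim that its norm on polynomials of degree at most $k$ in $L^2(g)$ satisfies

$$
k^{-2}\|\Lambda_k\|^2\to\sum_{i=0,1}\frac{(y_i+z_i/2)^2+z_i^2/12}{g(i)}. \tag{11}
$$

For $g=1$, its value on the $j$th orthonormal Legendre polynomial is

$$
\sqrt{2j+1}\,\big[y_1+z_1j(j+1)/k^2+(-1)^j\{y_0+z_0j(j+1)/k^2\}\big].
$$

In the sum of squares, the alternating cross terms total $O(k)$. The other terms, divided by $k^2$, are Riemann sums for $\int_0^12r(y_i+z_ir^2)^2dr$. This gives (11) for $g=1$.

For general $g$, note that replacing $S$ by $fS$, with $f$ smooth, multiplies $(y_i,z_i)$ by $f(i)$ and adds a functional of norm $O(1/k)$. For the lower limit, test on $fS$, where $f$ is a fixed polynomial uniformly close to $g^{-1/2}$. For the upper limit, write $S=(fS)/f$, where $f$ is a fixed polynomial uniformly close to $g^{1/2}$. The degrees change by a constant, so (11) follows from the case $g=1$.

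Now write $P(\eta)=S(M)$, $\beta=\beta_m$ and $s=\tilde s/k^2$. Let $v_x(m)$ here denote $c^\top Z$ as a function of $m$. Integration by parts gives

$$
L_{x,u}=\left[\frac{g_xv_xS}{\beta}+\frac{\tilde sg_xS'}{2\beta^2k^2}\right]_0^1
-\left[\frac{\tilde sg_x'S}{2\beta^2k^2}\right]_0^1
+\int_0^1\left\{\frac{\tilde sg_x''}{2\beta^2k^2}-\frac{(g_xv_x)'}\beta\right\}S .
$$

For fixed $(c,\tilde s)$, the last two terms have norm $O(1)$. By (8) and (11),

$$
k^{-2}u^\top I_ku\to\frac1{\beta^2}\sum_x\pi_x\sum_{i=0,1}g_x(i)\left[\left\{v_x(i)+\frac{(2i-1)\tilde s}{4\beta}\right\}^2+\frac{\tilde s^2}{48\beta^2}\right].
$$

These are quadratic forms in $(c,\tilde s)$ with a positive definite limit, so their minima over $c_1=1$ converge. The term $(2m-1)\tilde s/(4\beta)$ is affine in $m$ and can be absorbed into $c$ without changing $c_1$. The limiting minimum therefore has $\tilde s=0$ and equals $W/\beta^2$.

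*Two mediators.* Reflect coordinates so that $\beta_{m1},\beta_{m2}>0$. Put $\beta_+=\beta_{m1}+\beta_{m2}$ and $t=\beta_m^\top M/\beta_+$, and write $P(\eta)=S(t)$. Let $w_x$ now be the density of $t$, and put

$$
F_x(t)=w_x(t)E_x(c^\top Z\mid t),\qquad v_x^\pm=c^\top z_x^\pm,\qquad
\kappa_x^\pm=\frac{g_x(m^\pm)\beta_+^2}{\beta_{m1}\beta_{m2}} .
$$

Both $w_x$ and $F_x$ are integrals of $C^2$ functions over sections of the square. They are continuous, piecewise $C^2$, and zero at $0$ and $1$. Their inward slopes at the two ends are $\kappa_x^\pm$ and $\kappa_x^\pm v_x^\pm$, respectively. Also $w_x\asymp t(1-t)$, and $w_x''$ is a finite signed measure with an atom $\kappa_x^-$ at $0$. We have

$$
L_{x,u}=-\frac1{\beta_+}\int F_x'S+\frac{s}{2\beta_+^2}\int S\,dw_x'' . \tag{12}
$$

To bound $1/V_k$ from above, take $s=0$ and a vector $c^*$ that attains $W$, with corner values $v_x^{*\pm}$. Markov's inequality gives $\sup|S'|\le2k^2\sup|S|$ on $[0,1]$. So $|S|\ge\sup|S|/2$ on an interval of length $1/(4k^2)$, and hence $\sup|S|=O(k^2\|S\|_x)$.

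The two end intervals of length $k^{-2}$ therefore contribute $O(\|S\|_x)$ to (12). On the rest, apply Cauchy–Schwarz with

$$
\int_{k^{-2}}^{1-k^{-2}}(F_x')^2/w_x=2\log k\sum_\pm\kappa_x^\pm(v_x^{*\pm})^2+O(1).
$$

This gives $1/V_k\le\{2+o(1)\}W\log k/(\beta_{m1}\beta_{m2})$.

For the reverse bound, let $u$ be the minimizer in (8). By the bound just proved, $|u|$ and $\|L_{x,u}\|_k$ are $O(\sqrt{\log k})$. Define the Fejér polynomial $\Phi_r$, of degree $r-1$, by

$$
\Phi_r(\sin^2\varphi)=\{\sin(r\varphi)/(r\sin\varphi)\}^2 .
$$

It satisfies $\Phi_r(0)=1$, $0\le\Phi_r(t)\le\min\{1,(r^2t)^{-1}\}$ and $1-\Phi_r(t)\le2r^2t$. Hence

$$
\|\Phi_k\|_x=O(k^{-2}\sqrt{\log k}),\qquad \int\Phi_k=O(k^{-2}\log k),\qquad \int\Phi_k\,dw_x''\to\kappa_x^- .
$$

Using $S=\Phi_k$ in (12) shows that $s=O(k^{-2}\log^{3/2}k)$.

Put $r=\lfloor k/\log k\rfloor$, $S^-(t)=\{1-\Phi_r(t)\}/t$ and $S^+(t)=S^-(1-t)$. The bounds on $\Phi_r$ give $0\le S^-\le\min(2r^2,1/t)$ and

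$$
\int S^\pm=2\log r+O(1),\qquad \|S^\pm\|_x^2=2\kappa_x^\pm\log r+O(1),\qquad \int S^-S^+w_x=O(1).
$$

Test (12) on $S_x=(v_x^{*+}S^+-v_x^{*-}S^-)/\beta_+$. The term containing $s$ is $O(|s|r^2)=o(1)$. In the other term, $F_x'(t)-F_x'(0)=O(|c|t)$, and likewise at $1$. The inequality $\|L\|_k^2\ge2L(S_x)-\|S_x\|_x^2$ now yields

$$
\frac1{V_k}\ge\frac{2\log r}{\beta_{m1}\beta_{m2}}\sum_x\pi_x\sum_\pm g_x(m^\pm)\{2v_x^\pm v_x^{*\pm}-(v_x^{*\pm})^2\}-O(\sqrt{\log k}).
$$

The double sum equals $W$ by the normal equations for $c^*$, because $c_1=c_1^*=1$. Since $\log r\sim\log k$, the two bounds agree.

*Three or more mediators.* Take $u=(1,0,\dots,0)^\top$, so that $L_{x,u}(P)=aE_xP'(\eta)$ in a stratum with exposure $a$. Let $\rho(t)$ be the distance from $t$ to the nearer end of the range of $\eta$. The density of $\eta$ is of exact order $\rho^{p-1}$. The image under $\eta$ of Lebesgue measure on any face of the cube has density $O(\rho^{p-2})$.

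Integrating by parts in $m_1$ and then applying Cauchy–Schwarz gives

$$
|E_xP'(\eta)|\lesssim\int|P|\rho^{p-2}\lesssim\|P\|_x\Big(\int\rho^{p-3}\Big)^{1/2}.
$$

The last integral is finite, so $V_\infty>0$ by (8).

*The minimax statement.* In each case $V_{\lfloor k^*\rfloor}/n\sim v_n$, so Theorem 1 gives attainment. In each case we also have $V_{\lceil(1+\epsilon)k^*\rceil}/n\ge\{(1+\epsilon)^{-2}+o(1)\}v_n$. Apply Theorem 2 and let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 5

The errors in the $\hat\Delta_j$ are $o_p(n^{-1/2})$. The influence function of the $j$th sample cumulant is a monic polynomial of degree $j$. That of $\hat\beta_m$ is uncorrelated with every function of $(A,M)$. Thus $\Gamma$ is nonsingular, and the delta method gives asymptotic normality with $\widetilde V_k=\min_{w_1=1}w^\top\Gamma w$. It remains to exhibit good weights.

Let $M_0\sim G_0$ and $M_1\sim G_1$ be independent, with moment generating functions $\Psi_0$ and $\Psi_1$. Put $T=M_0+M_1$. For a polynomial $Q$ of degree at most $k$, let $b_j=EQ^{(j)}(T)/j!$. Any power series $F(z)=\sum_jf_jz^j/j!$ satisfies

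$$
Q(\partial_z)(\Psi_0\Psi_1F)\big|_{z=0}=\sum_jb_jf_j . \tag{13}
$$

The influence functions of the cumulants of $M_1$ have generating function $e^{zm}/\Psi_1(z)-1$. By (13), their $b_j$-weighted sum is $Q_1(m)=EQ(m+M_0)$, up to a constant. The corresponding function in the other group is $Q_0(m)=EQ(m+M_1)$. Taking $F=z\{\log(\Psi_1/\Psi_0)\}'$ in (13) gives

$$
\sum_jjb_jD_j=E\{(M_1-M_0)Q'(T)\}=:\Theta .
$$

With $w_j=\beta_m^{1-j}b_j/b_1$, we obtain

$$
\widetilde V_k\le\frac{\beta_m^2}{b_1^2}\left\{\frac{EQ_1(M_1)^2}{\pi_1}+\frac{EQ_0(M_0)^2}{\pi_0}+O(\Theta^2)\right\}. \tag{14}
$$

Let $\mathcal P_j$ be the Legendre polynomials. For $t\in[0,2]$, define

$$
N_k(t)=\frac{1-t/2}{\sqrt2(k+1)}\sum_{j=0}^k(2j+1)\mathcal P_j(1-t)
=(1-t/2)\frac{\mathcal P_k(1-t)-\mathcal P_{k+1}(1-t)}{\sqrt2\,t}.
$$

The second form is the Christoffel–Darboux identity. The first form shows that $\int_0^2N_k^2\le1$ and $N_k(0)=(k+1)/\sqrt2$. The second shows that $N_k\to0$ boundedly and pointwise on $[\epsilon,2]$ for every $\epsilon>0$. Together these imply $\int|N_k|\to0$.

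For $i=0,1$, put

$$
W_i=\left\{\frac1{\pi_0g_0(i)}+\frac1{\pi_1g_1(i)}\right\}^{-1},\qquad y_i=\frac{W_i}{g_0(i)g_1(i)},
$$

so that $W=W_0+W_1$. Choose $Q=S'$, where $S(t)=y_0N_k(t)+y_1N_k(2-t)$. Integration by parts gives, in $L^2[0,1]$,

$$
Q_1(m)=y_1g_0(1)N_k(1-m)-y_0g_0(0)N_k(m)+o(1).
$$

The same holds for $Q_0$ with $g_1$ in place of $g_0$. The first two terms in braces in (14) therefore sum to at most

$$
\sum_iy_i^2\{g_0(i)^2g_1(i)/\pi_1+g_1(i)^2g_0(i)/\pi_0\}+o(1)=W+o(1).
$$

The second derivative of the density of $T$ consists of a bounded function and atoms at $0$, $1$ and $2$. The atoms at $0$ and $2$ are $g_0(0)g_1(0)$ and $g_0(1)g_1(1)$. Hence

$$
b_1=ES''(T)=(k+1)W/\sqrt2+o(1).
$$

The same calculation applies to $\Theta$, with the joint density weighted by $m_1-m_0$. This weight vanishes at $(0,0)$ and $(1,1)$, so the atoms at $0$ and $2$ disappear and $\Theta=o(1)$. Substitution in (14) gives $\widetilde V_k\le\{2+o(1)\}\beta_m^2/(Wk^2)$. ∎
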